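# Information Dimension and the Gain of Flow-Based Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based compression transmits data corrupted by Gaussian noise and decodes it either by ancestral sampling or with the probability flow. Theis et al. (2022) proved that the flow gains 3 dB at high bitrates if the source has a smooth density with finite Fisher information. We give a sharp extension to sources without any regularity. For every finite-variance source in $\mathbb R^d$ with information dimension $k>0$, the gain averaged over bitrates is asymptotically at least $10\log_{10}(1+k/d)$ dB. If the source lies on $m$-dimensional manifolds, $d$ can be replaced by $m$. The bound is optimal for every value of $k/d$ as $d\to\infty$, even if the flow is replaced by the best decoder with perfect realism. Under the original smoothness assumption, we also find the first correction to the 3 dB gain and show that no perfectly realistic codec improves on the scheme at this order.

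## 1 Introduction

A lossy codec has *perfect realism* if its reconstructions have the same distribution as the data. The DiffC scheme of Theis et al. (2022) achieves this by sending a noisy copy of the data and removing the noise with a diffusion model. Sampling from the posterior gives a distortion $D_A$ of twice the minimum mean squared error (MMSE). Following the probability flow gives a distortion $D_F$. Theorem 2 of Theis et al. states that $D_F/D_A\to1/2$ at high bitrates for smooth densities with finite Fisher information.

Such densities look flat when magnified. Much data is instead modelled as concentrated on a thin set, possibly with structure at every scale. We ask how much of the gain survives for these sources.

In Section 4 we show that the worst case is determined by the information dimension. Averaged over bitrates, $D_F/D_A$ is asymptotically at most $d/(d+k)$. We then construct sources on which no realistic decoder does appreciably better. The flow is therefore an asymptotically minimax decoder at every relative dimension $k/d$. We also show that the averaging cannot be dropped in general, and we sharpen the original theorem in the smooth case.

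Rates are measured in nats. For matrices, $\langle A,C\rangle=\operatorname{tr}(A^\top C)$, the norm $\|A\|$ is the Frobenius norm, and $\|A\|_{\rm op}$ is the operator norm. The density of $\mathcal N(0,vI)$ is $\varphi_v$.

## 2 Related work

Besides the 3 dB theorem, Theis et al. (2022) proved that the flow is the best realistic decoder for smooth sources whose coordinates are independent after a rotation. Wang et al. (2026) rescaled the score to trade distortion against realism and proved optimality results for Gaussian sources. Freirich et al. (2021) expressed the distortion of the best realistic decoder as the MMSE plus a squared Wasserstein distance, which places it between $D_A/2$ and $D_A$. In contrast, we bound the distortion of the flow itself, for arbitrary sources and in terms of dimension alone.

The link between information dimension and Gaussian channels is due to Guionnet and Shlyakhtenko (2007) and Wu and Verdú (2011). Raju and Zhang (2026) applied it to the score matching loss. These results describe the rate and the MMSE, and hence $D_A$, but not $D_F$.

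Several of our tools are borrowed. Controlling the Jacobian of the flow by a one-sided Hessian bound goes back to Kim and Milman (2012). Our construction of the flow's endpoint is the finite-length argument that Liu and Zuazua (2025) use for compactly supported data. Our main estimate completes a square, as in linear-quadratic control. The extremal sources are tree codes modelled on the generalized random energy model (Derrida, 1985), and Merhav et al. (2010) computed the MMSE of related codes. We analyze ours with soft covering (Wyner, 1975), using the Jensen argument of Hou and Kramer (2013).

## 3 Reconstruction from Gaussian noise

Let $X$ be a non-constant random vector in $\mathbb R^d$ with finite variance. The receiver obtains
$$Y_t=X+\sqrt t\,U,\qquad U\sim\mathcal N(0,I).$$
This is a rescaling of the DiffC message with $t=\sigma^2/(1-\sigma^2)$. Like Theis et al., we assume an exact diffusion model and take the rate to be $R(t)=I[X,Y_t]$.

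Let $p_t$ be the density of $Y_t$ and $s_t=\nabla\ln p_t$. Tweedie's formulas give
$$\psi_t(y):=\mathbb E[X\mid Y_t=y]=y+ts_t(y),\qquad \nabla\psi_t(y)=\operatorname{Cov}[X\mid Y_t=y]/t\succeq0. \tag{1}$$
We write $\operatorname{mmse}(t)=\mathbb E\|X-\psi_t(Y_t)\|^2\in(0,dt]$.

A *realistic decoder* is a possibly randomized map from $Y_t$ to a reconstruction $\hat X\sim X$. Its distortion is $\mathbb E\|\hat X-X\|^2$. Ancestral sampling draws $\hat X$ from the posterior and has distortion $D_A(t)=2\operatorname{mmse}(t)$. The flow-based reconstruction $\hat X_F$ is obtained by solving
$$\dot y_r=-\tfrac12s_r(y_r) \tag{2}$$
backwards from $y_t=Y_t$ to $r=0$. Lemma 1 shows that this is a realistic decoder for every source. Its distortion is $D_F(t)$. Finally, $D_*(t)$ is the infimum of the distortion over all realistic decoders, so that
$$\tfrac12D_A\le D_*\le\min(D_F,D_A).$$

The I-MMSE relation (Guo et al., 2005) states that $R'(t)=-\operatorname{mmse}(t)/(2t^2)$. We may therefore regard distortions as functions of the rate. For $D\in\{D_F,D_*\}$,
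$$\int_{R(t_2)}^{R(t_1)}\frac{D}{D_A}\,dR=\frac14\int_{t_1}^{t_2}\frac{D(t)}{t^2}\,dt. \tag{3}$$
We compare decoders through the average ratios
$$\rho_F(t)=\frac1{R(t)}\int_0^{R(t)}\frac{D_F}{D_A}\,dR,\qquad \rho_*(t)=\frac1{R(t)}\int_0^{R(t)}\frac{D_*}{D_A}\,dR.$$

The lower and upper *information dimensions* of $X$ are
$$k=\liminf_{t\to0}\frac{2R(t)}{\ln(1/t)},\qquad \bar k=\limsup_{t\to0}\frac{2R(t)}{\ln(1/t)}.$$
These agree with the dimensions of Rényi (1959), because $R(t)$ differs from the entropy of $\lfloor X/\sqrt t\rfloor$ by $O(d)$, uniformly in $t$.

## 4 A rate-distortion analysis

### 4.1 Isotropic Gaussian

We start with an example that motivates the results. Let $X\sim\mathcal N(0,\lambda I)$ and $b=\lambda/(\lambda+t)$. Then $\psi_t(y)=by$ and $\hat X_F=\sqrt b\,Y_t$, so
$$D_A=2dbt,\qquad D_F=n\,dbt,\qquad n=\frac2{1+\sqrt b}.$$
The factor $n$ satisfies $t\dot n=1-(1+b)n/2$.

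For a Gaussian, $b\to1$ as $t\to0$. A source that kept $b$ constant over all scales would have information dimension $bd$. The same equation would then have the equilibrium $n=2/(1+b)$, which suggests $D_F/D_A=1/(1+b)$. We show next that this is the worst case.

### 4.2 General data distributions

We say that $X$ is *carried by dimension $m$* if there are countably many disjoint Borel sets $A_j$ of total probability one, each contained in an embedded $C^1$ submanifold of dimension $m_j$, with
$$m=\sum_jm_jP(X\in A_j).$$
No densities are required, and every source is carried by dimension $d$.

**Theorem 1.** *Let $X$ be any non-constant random vector in $\mathbb R^d$ with finite variance.*

*(a) For $0<t_1<t_2$, let $R_i=R(t_i)$ and $\kappa=2(R_1-R_2)/\ln(t_2/t_1)$. Then*
$$\frac1{R_1-R_2}\int_{R_2}^{R_1}\frac{D_F}{D_A}\,dR\le\frac d{d+\kappa}+\frac d{2(R_1-R_2)}.$$

*(b) If $X$ is carried by dimension $m$ and has lower information dimension $k>0$, then*
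$$\limsup_{t\to0}\rho_F(t)\le\frac m{m+k}.$$

*Proof.* See Appendix A.

By Jensen's inequality, the average gain in decibels is asymptotically at least $10\log_{10}(1+k/m)$. For the Cantor distribution, $k=\ln2/\ln3$ and the guarantee is 2.12 dB.

If $k=m$, then $\rho_F\to1/2$. Since $D_F/D_A\ge1/2$, the gain is then within any given tolerance of 3 dB at all but a vanishing fraction of bitrates. This covers arbitrary densities, densities on manifolds, mixtures of these with different dimensions, and singular sources of full dimension.

The next result shows that the bound cannot be improved, even by changing the decoder.

**Theorem 2.** *Let $b\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $d$ there is a bounded source in $\mathbb R^d$ with $(b-\varepsilon)d\le k\le\bar k\le(b+\varepsilon)d$ and*
$$\liminf_{t\to0}\rho_*(t)\ge\frac1{1+b}-\varepsilon.$$

*Proof.* See Appendix B.

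Placing these sources in a subspace of a larger space gives the same conclusion for $m<d$. The average over bitrates is also necessary.

**Proposition 1.** *There is a bounded source with $k=d=1$ for which $\limsup_{t\to0}D_*(t)/D_A(t)=1$.*

*Proof.* See Appendix C.

This source has an average gain of 3 dB by Theorem 1. Yet along a sequence of bitrates tending to infinity, even the best decoder's gain vanishes.

### 4.3 Smooth densities

In the setting of Theis et al. no averaging is needed, and we can identify the next term. Let $R_*(D)$ be the infimum of $I[X,\hat X]$ over all couplings with $\hat X\sim X$ and $\mathbb E\|\hat X-X\|^2\le D$. It bounds the rate of every perfectly realistic codec from below, whatever its encoder.

**Theorem 3.** *Suppose that $X$ has a smooth density $p$ with $G=\mathbb E\|\nabla\ln p(X)\|^2<\infty$. As $t\to0$,*
$$\frac{D_F(t)}{D_A(t)}=\frac12+\frac{G}{8d}\,t+o(t),\qquad R(t)=R_*(D_F(t))+o(t).$$

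*Proof.* See Appendix D.

The expansion of $R_*$ in the proof is a version of a known expansion of entropic transport costs (Conforti and Tamanini, 2021). Our contribution is that DiffC with flow-based reconstruction attains it.

## 5 Discussion

The factor of two between ancestral sampling and the flow is the endpoint $k=m$ of a general guarantee of $1+k/m$. In high dimensions, no realistic decoder has a better guarantee in terms of these parameters.

Theorem 2 establishes sharpness only as $d\to\infty$. The worst case in a fixed dimension remains open, even for $d=1$. All our results also assume an exact score, and it would be useful to know how accurately it must be learned to retain the gain.

## A Proof of Theorem 1

We express $D_F$ through a time average of the flow's Jacobian. This average obeys a linear matrix equation, from which we derive the bound.

**Lemma 1.** *For $0<r\le t$, the forward flow $F_{r,t}$ of Eq. 2 is smooth and defined on all of $\mathbb R^d$. It maps $p_r$ to $p_t$ and satisfies $\|\nabla F_{r,t}\|_{\rm op}\le\sqrt{t/r}$.*

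*There is a continuous process $(V_t)_{t\ge0}$ solving Eq. 2 for $t>0$, with $V_t\sim Y_t$ and $V_0\sim X$. For $1\le q<\infty$ it satisfies $\|V_t-V_0\|_{L^q}\le\sqrt t\,\|U\|_{L^q}$.*

*Proof.* The velocity $v_t=-s_t/2$ is smooth in $(t,y)$. By Eq. 1, its Jacobian is the symmetric matrix
$$(I-\nabla\psi_t)/(2t)\preceq I/(2t).$$
Hence $\langle v_t(y),y\rangle\le\|v_t(0)\|\|y\|+\|y\|^2/(2t)$, which rules out forward blow-up. Grönwall's inequality gives the Jacobian bound.

The heat equation can be written as $\partial_tp_t+\operatorname{div}(p_tv_t)=0$. Liouville's formula therefore gives $p_t(F_{r,t})\det\nabla F_{r,t}=p_r$. Thus $F_{r,t}$ is a diffeomorphism onto an open set of full $p_t$-measure, and it transports $p_r$ to $p_t$. Taking $r=1/2,1/3,\dots$ shows that the trajectory through $V_1\sim p_1$ almost surely exists for all $t>0$, with $V_t\sim p_t$.

Since $s_r(Y_r)=-\mathbb E[U\mid Y_r]/\sqrt r$, Minkowski's inequality bounds the $L^q$ norm of the length $\frac12\int_0^t\|s_r(V_r)\|\,dr$ by $\sqrt t\,\|U\|_{L^q}$. So $V_0=\lim_{r\to0}V_r$ exists, satisfies the stated bound, and has the law of $X$. ∎

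In particular, $(Y_t,\hat X_F)\sim(V_t,V_0)$. Define the random matrices
$$B_t=\nabla\psi_t(V_t),\qquad N_t=\frac1t\int_0^t\nabla F_{r,t}(V_r)\,dr.$$
By Eq. 1, the I-MMSE relation, and Lemma 1,
$$B_t\succeq0,\qquad \mathbb E\operatorname{tr}B_t=-2tR'(t)\le d,\qquad \|N_t\|_{\rm op}\le2. \tag{4}$$
The matrix $N_t$ need not be symmetric or commute with $B_t$.

**Lemma 2.** *We have $D_F(t)=t\,\mathbb E\operatorname{tr}(B_tN_t)$ and $\mathbb E\operatorname{tr}N_t\ge d$. Along almost every trajectory,*
$$t\dot N_t=I-\tfrac12(I+B_t)N_t. \tag{5}$$

*Proof.* Let $f$ be $\psi_t$ or the identity map. The smooth vector field $p_r\cdot(f\circ F_{r,t})$ is integrable. Its divergence is integrable as well, because $f(V_t)$ and $s_r(V_r)$ are in $L^2$ and $|\operatorname{tr}(\nabla f\,\nabla F_{r,t})|\le\sqrt{t/r}\,\operatorname{tr}\nabla f$. The divergence therefore integrates to zero:
$$-\mathbb E\langle f(V_t),s_r(V_r)\rangle=\mathbb E\operatorname{tr}\big(\nabla f(V_t)\nabla F_{r,t}(V_r)\big).$$
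Both integrands have $L^1$ norm $O(r^{-1/2})$. Integrating over $r\in(0,t)$ gives
$$2\,\mathbb E\langle f(V_t),V_t-V_0\rangle=t\,\mathbb E\operatorname{tr}(\nabla f(V_t)N_t). \tag{6}$$

For the identity map, the left side equals $dt+\mathbb E\|V_t-V_0\|^2$, so $\mathbb E\operatorname{tr}N_t\ge d$. For $f=\psi_t$, it equals
$$2\,\mathbb E\langle X,Y_t-\hat X_F\rangle=2\,\mathbb E\|X\|^2-2\,\mathbb E\langle X,\hat X_F\rangle=D_F(t),$$
because $\hat X_F$ is a function of $Y_t$ with the same law as $X$.

Finally, for $t\ge t_0>0$ the chain rule gives
$$tN_t=\nabla F_{t_0,t}(V_{t_0})\,t_0N_{t_0}+\int_{t_0}^t\nabla F_{r,t}(V_r)\,dr.$$
Differentiating yields $\frac d{dt}(tN_t)=I+\frac12(I-B_t)N_t$, which is Eq. 5. ∎

The next lemma is the main step.

**Lemma 3.** *Let $\Gamma$ be a bounded random matrix, which may depend on the trajectory but not on $t$. Set $\Phi_t=\frac12\|N_t+2I-2\Gamma\|^2$. Then*
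$$\int_{t_1}^{t_2}\frac{D_F(t)}{t^2}\,dt\le\frac12\int_{t_1}^{t_2}\mathbb E\big[\langle\Gamma,B_t\Gamma\rangle+\|2I-\Gamma\|^2\big]\frac{dt}t+\mathbb E\Phi_{t_1}.$$

*Proof.* We drop the index $t$. By Eq. 5,
$$t\dot\Phi=\langle N+2I-2\Gamma,\,I-\tfrac12N\rangle-\tfrac12\langle N+2I-2\Gamma,\,BN\rangle.$$
The first term equals
$$2d-2\operatorname{tr}\Gamma+\langle\Gamma,N\rangle-\tfrac12\|N\|^2=\tfrac12\|2I-\Gamma\|^2-\tfrac12\|N-\Gamma\|^2.$$
Since $B$ is symmetric, the second term, including its sign, equals
$$-\operatorname{tr}(BN)+\tfrac12\langle\Gamma,B\Gamma\rangle-\tfrac12\langle N-\Gamma,B(N-\Gamma)\rangle.$$
We obtain the identity
$$\operatorname{tr}(BN)+t\dot\Phi=\tfrac12\langle\Gamma,B\Gamma\rangle+\tfrac12\|2I-\Gamma\|^2-\tfrac12\langle N-\Gamma,(I+B)(N-\Gamma)\rangle.$$
The last inner product is nonnegative. Discard it, integrate against $dt/t$, and take expectations, which Eq. 4 permits. Lemma 2 and $\Phi_{t_2}\ge0$ give the claim. ∎

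For part (b), let $\Pi(x)$ be the orthogonal projection onto the tangent space at $x\in A_j$ of the $j$th manifold, and let $\Pi^\perp=I-\Pi$.

**Lemma 4.** *As $t\to0$, $\mathbb E\operatorname{tr}(B_t\Pi^\perp(V_0))\to0$.*

*Proof.* Let $W=(X-\hat X_F)/\sqrt t$. By Lemma 1, $\|W\|_{L^4}\le2\|U\|_{L^4}$. Since $\hat X_F$ is a function of $Y_t$ and conditional means minimize squared error,
$$\mathbb E\operatorname{tr}(B_t\Pi^\perp(V_0))\le\mathbb E\|\Pi^\perp(\hat X_F)W\|^2.$$

Fix $\varepsilon>0$. Choose finitely many compact sets $K_j\subset A_j$ whose union $K$ has probability at least $1-\varepsilon$. These sets are a positive distance apart, and the manifolds are $C^1$. Hence there is a $\delta>0$ such that
$$\|\Pi^\perp(x')(x-x')\|\le\varepsilon\|x-x'\|\quad\text{for all }x,x'\in K\text{ with }\|x-x'\|<\delta.$$
The pair $(X,\hat X_F)$ meets these conditions with probability at least $1-2\varepsilon-o(1)$. By Cauchy–Schwarz,
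$$\mathbb E\|\Pi^\perp(\hat X_F)W\|^2\le4\|U\|_{L^4}^2\big(\varepsilon^2+\sqrt{2\varepsilon+o(1)}\big).$$
Let $t\to0$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 1.* (a) Let $T=\ln(t_2/t_1)$. By Eq. 4, $\int_{t_1}^{t_2}\mathbb E\operatorname{tr}B_t\,dt/t=\kappa T$ and $0<\kappa\le d$. Take $\Gamma=nI$ with $n=2d/(d+\kappa)\in[1,2]$. Since $\|N_t\|^2\le4d$ and $\mathbb E\operatorname{tr}N_t\ge d$,
$$\mathbb E\Phi_{t_1}\le2d-2(n-1)d+2(n-1)^2d\le2d.$$
Lemma 3 now gives
$$\int_{t_1}^{t_2}\frac{D_F(t)}{t^2}\,dt\le\frac T2\big(n^2\kappa+(2-n)^2d\big)+2d=\frac{2d\kappa}{d+\kappa}\,T+2d. \tag{7}$$
Divide by $4(R_1-R_2)=2\kappa T$ and use Eq. 3.

(b) Take $\Gamma=n\Pi(V_0)+2\Pi^\perp(V_0)$ with $n=2m/(m+k)$. Then $\Phi_t$ is uniformly bounded, and
$$\mathbb E\|2I-\Gamma\|^2=(2-n)^2m,\qquad \langle\Gamma,B_t\Gamma\rangle\le n^2\operatorname{tr}B_t+4\operatorname{tr}(B_t\Pi^\perp(V_0)).$$
We apply Lemmas 3 and 4 on $[t,1]$. Noise levels above 1 contribute only a constant, since $D_F\le4\,\mathbb E\|X\|^2$. By Eq. 3,
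$$4R(t)\rho_F(t)\le n^2R(t)+\tfrac12(2-n)^2m\ln(1/t)+o(\ln(1/t)).$$
Because $\limsup_{t\to0}\ln(1/t)/R(t)=2/k$,
$$\limsup_{t\to0}\rho_F(t)\le\frac{n^2}4+\frac{(2-n)^2m}{4k}=\frac m{m+k}.\qquad∎$$

## B Proof of Theorem 2

We construct a source whose posterior mean behaves like that of a Gaussian at every scale, but whose typical points stay away from this mean.

**Parameters.** Put
$$c=\frac{2\sqrt b}{1+b}<1,\qquad \Delta=\frac{(1-b)^2}{1+b},\qquad c_\eta=\frac{\sqrt{(1-e^{-\eta})(1-e^{-b\eta})}}{1-e^{-(1+b)\eta/2}}.$$
Note that $c_\eta\to c$ as $\eta\to0$. Fix $\delta\in(0,\Delta)$. Choose $\eta\in(0,\delta)$ small and then an integer $J$ large, so that $\gamma=|c_\eta-c|+e^{-J\eta/2}$ satisfies
$$\frac\gamma{1-c}\le\frac\delta2\qquad\text{and}\qquad 18e\cdot e^{-(1-b)J\eta/2}<1. \tag{8}$$
In this appendix, $o(1)$ refers to $d\to\infty$ with these parameters fixed.

**The source.** Take an infinite rooted tree in which every vertex has $K=\lceil e^{b\eta d/2}\rceil$ children. Give each non-root vertex $v$ an independent label $g_v\sim\mathcal N(0,I)$, and write $\mathbf g$ for the collection of labels. Let $\lambda_j=e^{-j\eta}$. For a path $\pi$ with vertex $\pi_j$ at depth $j$, set
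$$x_\ell(\pi)=\sum_{j=1}^\ell\sqrt{\lambda_{j-1}-\lambda_j}\;g_{\pi_j},\qquad x(\pi)=\lim_{\ell\to\infty}x_\ell(\pi).$$
Almost surely the largest label at depth $j$ has norm $O(\sqrt j)$. The convergence is then uniform, so $x$ is bounded and continuous on the compact space of paths.

For fixed $\mathbf g$, the source is $X=x(\pi)$ with $\pi$ uniformly random. Unless we condition on $\mathbf g$, expectations below include the labels.

At level $\ell$ we use the noise variance $t_\ell=\lambda_\ell(1-b)/b$ and the observation $Y=X+\sqrt{t_\ell}\,U_\ell$, where the $U_\ell$ are independent standard Gaussians. Define
$$L_\ell=x_\ell(\pi)+b\big(Y-x_\ell(\pi)\big),\qquad \xi_\ell=\mathbb E[X\mid\mathbf g,\pi_\ell,Y]-L_\ell.$$
Since $X-x_\ell(\pi)\sim\mathcal N(0,\lambda_\ell I)$, we have $\mathbb E\|X-L_\ell\|^2=(1-b)d\lambda_\ell$.

**Lemma 5.** *Uniformly in $\ell$, the expected KL divergence of the law of $Y-x_\ell(\pi)$ given $(\mathbf g,\pi_\ell)$ from $\mathcal N(0,(\lambda_\ell+t_\ell)I)$ is $o(1)$. Moreover, $\mathbb E\|\xi_\ell\|^2=o(1)\,d\lambda_\ell$.*

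*Proof.* By scaling, assume $\ell=0$. For $s$ near $t_0$, let $q$ be the density of $Y=X+\sqrt s\,U$ given $\mathbf g$. A second uniform path shares exactly $j$ edges with $\pi$ with probability at most $K^{-j}$. Jensen's inequality over the labels off $\pi$ therefore gives
$$\mathbb E\,D_{\rm KL}[q\,\|\,\varphi_{1+s}]\le\mathbb E\ln\Big(1+\sum_{j\ge1}K^{-j}\Lambda_j\Big),\qquad \Lambda_j=\frac{\varphi_{\lambda_j+s}(Y-x_j(\pi))}{\varphi_{1+s}(Y)}.$$
For any $\alpha\in(0,1)$, the right side is at most $\alpha^{-1}\sum_{j\ge1}K^{-j\alpha}\,\mathbb E\Lambda_j^\alpha$.

Let $\theta_j=(\lambda_j+s)/(1+s)$. Each coordinate contributes to $\ln\Lambda_j$ an independent term distributed as $-\frac12\ln\theta_j+\sqrt{1-\theta_j}\,ZZ'$, where $Z,Z'$ are independent standard normals. Since $\mathbb Ee^{uZZ'}=(1-u^2)^{-1/2}$ for $|u|<1$,
$$K^{-j\alpha}\,\mathbb E\Lambda_j^\alpha\le\exp\Big(-\frac{\alpha d}2\big[bj\eta+\ln\theta_j+\alpha^{-1}\ln(1-\alpha^2)\big]\Big).$$

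At $s=t_0$ we have $bj\eta+\ln\theta_j=\chi(j\eta)$, where $\chi(u)=bu+\ln(1-b+be^{-u})$. This function is strictly convex with $\chi(0)=\chi'(0)=0$, so $\chi(j\eta)\ge j\chi(\eta)>0$. Also, $\ln\theta_j$ is continuous in $s$, uniformly in $j$. For small $\alpha$ and $s$ near $t_0$, the bracket is thus at least $j\chi(\eta)/2$ for every $j$. The sum is $o(1)$, which proves the first claim.

For these $s$, it follows that $I[X,Y\mid\mathbf g]=\frac d2\ln(1+1/s)-o(1)$. Let $M(r)$ be the MMSE at noise variance $r$, averaged over $\mathbf g$. For $s<t_0$, the I-MMSE relation gives
$$\int_s^{t_0}\frac{M(r)}{r^2}\,dr=d\int_s^{t_0}\frac{r/(1+r)}{r^2}\,dr+o(1).$$
Since $M$ is nondecreasing, $M(t_0)/d\ge s/(1+s)-o(1)$. Letting $s\uparrow t_0$ shows that $M(t_0)/d\ge1-b-o(1)$. Finally, $\mathbb E\|\xi_0\|^2=(1-b)d-M(t_0)$ by orthogonality. ∎

**A stationary extension.** Let $\omega_j$ record which child $\pi_j$ is, its label, the labels of its siblings and of all their descendants, and $U_j$. The $\omega_j$ are i.i.d. Extend them to an i.i.d. sequence indexed by $\mathbb Z$. This adds ancestors of the root and further branches, at the same scales $\lambda_j=e^{-j\eta}$. Positions on the new branches are determined by their increments and by $x_0(\pi)=0$. The source is unchanged.

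Call a path $\pi'$ *$\ell$-typical* if both of the following hold:

- The Gram matrix of the vectors $g_{\pi'_j}/\sqrt d$, $\ell-J<j\le\ell+J$, is within $d^{-1/4}$ of the identity in operator norm.
- For $|j-\ell|\le J$, the ratio $\|x(\pi')-x_j(\pi')\|^2/(d\lambda_j)$ is within $d^{-1/4}$ of one.

Let $\mathcal A_\ell$ be the event that $\pi$ is not $\ell$-typical. By Chebyshev's inequality, $P(\mathcal A_\ell)=o(1)$. Let $\mathcal B_\ell$ be the event that some $\ell$-typical path $\pi'$ of the extended tree satisfies
$$\|x(\pi')-L_\ell\|^2<(\Delta-\delta)d\lambda_\ell.$$

**Lemma 6.** *$P(\mathcal B_\ell)=o(1)$.*

*Proof.* By stationarity, assume $\ell=0$. By Lemma 5 and Pinsker's inequality, we may replace $Y$ by an independent $\mathcal N(0,(1+t_0)I)$ vector at a cost of $o(1)$ in probability. Then $L_0\sim\mathcal N(0,bI)$ is independent of all labels.

Group the paths $\pi'$ by the largest $i\le0$ with $\pi'_i=\pi_i$. For group $i$, put
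$$w=L_0-x_i(\pi)\sim\mathcal N(0,r^2I),\qquad r^2=\lambda_i-1+b.$$
This vector is independent of the labels at depths greater than $i$ on the paths of the group.

*Groups with $i=-a<-J$.* A typical path witnessing $\mathcal B_0$ must satisfy $\|x_0(\pi')-L_0\|\le3\sqrt d$. The group has at most $K^a$ vertices at depth 0. For each of them, $x_0(\pi')-x_i(\pi)$ is Gaussian, independent of $w$, and has variance $e^{a\eta}-1\ge e^{a\eta}/2$ per coordinate.

A ball of radius $3\sqrt d$ has volume at most $(18\pi e)^{d/2}$, and $K\le e^{(1+b)\eta d/4}$ for large $d$. Bounding the Gaussian density by its maximum, these groups contribute at most
$$\sum_{a>J}\big(18e\cdot e^{-(1-b)a\eta/2}\big)^{d/2},$$
which is $o(1)$ by Eq. 8.

*Groups with $-J\le i\le0$.* Let $\hat w=w/\|w\|$ and $u_n=\langle\hat w,g_{\pi'_{i+n}}\rangle/\sqrt d$. The squared norm of the projection of $\hat w$ onto the span of $j$ independent Gaussian vectors has law $\operatorname{Beta}(j/2,(d-j)/2)$. For fixed $j$ and $Q\in(0,1)$, it exceeds $Q$ with probability at most $(1-Q)^{d/2}e^{o(d)}$.

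Take a union bound over the at most $K^j$ vertices at depth $i+j$, and use the Gram condition. With probability $1-o(1)$, every typical path in the group satisfies
$$\sum_{n\le j}u_n^2\le1-e^{-bj\eta}+o(1),\qquad 1\le j\le J.$$
The weights $\beta_n=e^{-(1-b)(n-1)\eta/2}$ decrease, so summation by parts gives
$$\sum_{n\le J}\beta_nu_n^2\le\sum_{n\ge1}\beta_n\big(e^{-b(n-1)\eta}-e^{-bn\eta}\big)+o(1)=\frac{1-e^{-b\eta}}{1-e^{-(1+b)\eta/2}}+o(1).$$
We also have
$$\sum_{n\ge1}\frac{\lambda_{i+n-1}-\lambda_{i+n}}{\beta_n}=\lambda_i\,\frac{1-e^{-\eta}}{1-e^{-(1+b)\eta/2}}.$$
Apply Cauchy–Schwarz to the first $J$ increments, and bound the remainder by typicality. This yields
$$\langle\hat w,x(\pi')-x_i(\pi)\rangle\le\sqrt{d\lambda_i}\,\big(c_\eta+e^{-J\eta/2}+o(1)\big).$$

With probability $1-o(1)$ we also have $\|w\|^2/d=r^2+o(1)$, and then
$$\frac{\|x(\pi')-L_0\|^2}d\ge H(\lambda_i)-2\gamma r\sqrt{\lambda_i}-o(1),$$
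where $H(\lambda)=\lambda+r^2-2cr\sqrt\lambda$ with $r^2=\lambda-1+b$. Since $H(\lambda)\ge2(1-c)r\sqrt\lambda$, Eq. 8 shows that the right side is at least $(1-\delta/2)H(\lambda_i)-o(1)$.

For $\lambda\ge1$ we have $r^2/\lambda\in[b,1]$, so
$$H'(\lambda)=2-c\Big(\frac r{\sqrt\lambda}+\frac{\sqrt\lambda}r\Big)\ge0.$$
Hence $H(\lambda_i)\ge H(1)=\Delta$. As $(1-\delta/2)\Delta>\Delta-\delta$, these finitely many groups also contribute $o(1)$. ∎

*Proof of Theorem 2.* Fix $\mathbf g$ and $\ell\ge J$, and write $\mathbb E_{\mathbf g}$ for the conditional expectation. Let $\hat X$ be the output of any realistic decoder at noise level $t_\ell$. It is conditionally independent of $\pi$ given $Y$. Orthogonality and Young's inequality give
$$\begin{aligned}\mathbb E_{\mathbf g}\|X-\hat X\|^2&=\mathbb E_{\mathbf g}\big[\|X-L_\ell\|^2-\|\xi_\ell\|^2+\|L_\ell+\xi_\ell-\hat X\|^2\big]\\&\ge\mathbb E_{\mathbf g}\big[\|X-L_\ell\|^2-\delta^{-1}\|\xi_\ell\|^2+(1-\delta)\|L_\ell-\hat X\|^2\big].\end{aligned}$$
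By realism, $\hat X$ is the position of an $\ell$-typical path with probability at least $1-P(\mathcal A_\ell\mid\mathbf g)$. Therefore $D_*(t_\ell)/(d\lambda_\ell)\ge\mathbb E_{\mathbf g}f_\ell$, where
$$f_\ell=\frac{\|X-L_\ell\|^2-\delta^{-1}\|\xi_\ell\|^2}{d\lambda_\ell}+(1-\delta)(\Delta-\delta)\big(1-\mathbf 1_{\mathcal A_\ell}-\mathbf 1_{\mathcal B_\ell}\big).$$
By Lemmas 5 and 6, for all large $d$,
$$\mathbb Ef_\ell\ge1-b+\Delta-3\delta=\frac{2(1-b)}{1+b}-3\delta.$$

Fix such a $d$. The $f_\ell$ are shifts of a single square-integrable function of the i.i.d. sequence $(\omega_j)$. Their Cesàro averages converge almost surely to $\mathbb Ef_0$ by Birkhoff's theorem, and have an integrable supremum by the $L^2$ maximal ergodic inequality. By conditional dominated convergence, the Cesàro averages of $\mathbb E_{\mathbf g}f_\ell$ have the same limit for almost every $\mathbf g$.

The function $D_*$ is nondecreasing, because a decoder can add noise. Thus $D_*(r)/r\ge e^{-\eta}D_*(t_\ell)/t_\ell$ on $[t_\ell,t_{\ell-1}]$. For almost every $\mathbf g$, we conclude that
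$$\liminf_{t\to0}\frac1{\ln(1/t)}\int_t^1\frac{D_*(r)}{r^2}\,dr\ge d\Big(\frac{2b}{1+b}-C_b\delta\Big), \tag{9}$$
where $C_b$ depends only on $b$.

It remains to control the dimension. Conditioning on $\pi_\ell$ and using the Gaussian capacity bound gives
$$R(t_\ell)\le\ell\ln K+\frac{\mathbb E_{\mathbf g}\|X-x_\ell(\pi)\|^2}{2t_\ell}.$$
The last term has a second moment bounded uniformly in $\ell$. By Borel–Cantelli, its ratio to $\ell$ tends to zero almost surely. Hence $\bar k\le2\ln K/\eta\le(b+\delta)d$ for large $d$.

On the other hand, Eq. 7 and $D_*\le D_F$ show that the left side of Eq. 9 is at most $2dk/(d+k)$. For small $\delta$, this forces $k\ge(b-\varepsilon)d$. Finally, Eqs. 3 and 9 give
$$\liminf_{t\to0}\rho_*(t)\ge\frac{2b/(1+b)-C_b\delta}{2(b+\delta)}.$$
For $\delta$ small enough, almost every $\mathbf g$ defines a source with all the required properties. ∎

## C Proof of Proposition 1

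Let $S$ be the set of positive integers outside the gaps $(n^3,n^3+2n]$, $n\ge1$. Let $X=\sum_{j\in S}\epsilon_j2^{-j}$ with independent uniform signs $\epsilon_j$. Since $S$ has density one, $k=1$.

Fix $n$ and put $a=2^{-n^3}$. Write $X=C+W$, where $C$ contains the terms with $j\le n^3$. Distinct values of $C$ are at least $2a$ apart. Moreover, $|W|\le a4^{-n}$ and $v=\mathbb EW^2\ge a^216^{-n}/4$.

Take $t=a^24^{-n}$ and let $\hat C$ be the value of $C$ nearest to $Y_t$. Then
$$|\hat C-C|\le2|Y_t-C|\,\mathbf 1\{|Y_t-C|\ge a\},$$
so Gaussian tail bounds give $\mathbb E(\hat C-C)^2=o(v)$ as $n\to\infty$. By Jensen's and Pinsker's inequalities,
$$\mathbb E\big[\mathbb E[W\mid Y_t]^2\big]\le2\|W\|_\infty^2\,I[W,Y_t\mid C]\le4v^2/t=o(v).$$
Thus $\mathbb E(\psi_t(Y_t)-\hat C)^2=o(v)$ and $\operatorname{mmse}(t)=v(1+o(1))$.

Every $\hat X\sim X$ has mean squared distance $v$ from the set of values of $C$, so $\mathbb E(\hat X-\hat C)^2\ge v$. The distortion of any realistic decoder is therefore
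$$\operatorname{mmse}(t)+\mathbb E(\hat X-\psi_t(Y_t))^2\ge2v(1-o(1)),$$
uniformly over decoders. Since $D_*\le D_A=2v(1+o(1))$, the claim follows. ∎

## D Proof of Theorem 3

**Distortion.** Let $S_t=s_t(V_t)$ and $S_0=\nabla\ln p(V_0)$. Adding independent noise does not increase Fisher information, so $\mathbb E\|S_t\|^2\le G$ (Theis et al., 2022, Lemma 3). For a smooth, compactly supported vector field $f$,
$$\mathbb E\langle S_t,f(V_t)\rangle=-\mathbb E\operatorname{div}f(V_t)\to-\mathbb E\operatorname{div}f(V_0)=\mathbb E\langle S_0,f(V_0)\rangle.$$
Also $f(V_t)\to f(V_0)$ in $L^2$, and such fields are dense in $L^2(p)$. Hence $\mathbb E\langle S_t,S_0\rangle\to G$, and
$$\mathbb E\|S_t-S_0\|^2\le2G-2\,\mathbb E\langle S_t,S_0\rangle\to0.$$
It follows that, in $L^2$,
$$V_0-\psi_t(V_t)=\frac12\int_0^tS_r\,dr-tS_t=-\frac t2S_0+o(t).$$
By orthogonality, $\operatorname{mmse}(t)=dt-t^2\,\mathbb E\|S_t\|^2$ and $D_F=\operatorname{mmse}(t)+\mathbb E\|V_0-\psi_t(V_t)\|^2$. Thus
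$$D_A=2dt-2Gt^2+o(t^2),\qquad D_F=dt-\tfrac34Gt^2+o(t^2).$$
This proves the first claim. Neither this argument nor Lemma 1 uses the finite variance of $X$.

**Rate.** The differential entropy $h[X]$ is finite because $G$ and the variance are finite. De Bruijn's identity gives
$$h[Y_t]=h[X]+\frac12\int_0^t\mathbb E\|S_r\|^2\,dr=h[X]+\frac{Gt}2+o(t).$$
Since $R(t)=h[Y_t]-\frac d2\ln(2\pi et)$, setting $\tau=D_F(t)/d$ yields
$$R(t)=h[X]-\frac d2\ln(2\pi e\tau)+\frac{G\tau}8+o(\tau). \tag{10}$$

Now take any $\hat X\sim X$ with $\mathbb E\|X-\hat X\|^2\le d\tau$ and finite $I[X,\hat X]$. Compare the law of $(X,\hat X)$ with the probability density $\sqrt{p(x)p(x')}\,\varphi_\tau(x-x')/Z_\tau$, where $Z_\tau$ is the normalizing constant. Nonnegativity of the KL divergence gives
$$I[X,\hat X]\ge h[X]-\frac d2\ln(2\pi e\tau)-\ln Z_\tau.$$

Let $\hat u$ be the unitary Fourier transform of $\sqrt p$. Then $\int|\hat u|^2=1$ and $\int\|\zeta\|^2|\hat u(\zeta)|^2d\zeta=G/4$. By Plancherel's theorem and dominated convergence,
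$$Z_\tau=\int e^{-\tau\|\zeta\|^2/2}|\hat u(\zeta)|^2\,d\zeta=1-\frac{G\tau}8+o(\tau).$$
Comparison with Eq. 10 shows that $R_*(D_F(t))\ge R(t)-o(t)$. Conversely, $R_*(D_F(t))\le I[X,\hat X_F]\le R(t)$ by data processing. ∎
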